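# WHEN DO THE OPTIMAL SETS OF EXPONENTIAL AND POWER EFFICIENCY TESTS STOP CHANGING?

Claude

*Autonomous unpublished manuscript*

Every efficient valuation of a discrete multicriteria problem minimizes some linear convolution once the criteria are replaced by sufficiently steep functions of themselves (R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan [1], V. A. Emelichev and O. A. Yanushkevich [2]). By [2], for $n$ integer criteria one may take exponentials with any base $a\ge n$. If the values lie in $\{1,\dots,m\}$, one may also take powers with any exponent $b\ge m\ln n$. The same exponentials occur in integer programming and commutative algebra (I. Bárány, R. Howe, H. E. Scarf, D. Bayer, I. Peeva, B. Sturmfels [3–5]; see [6] for the relation of monomial ideals to Pareto sets). There it is known that the convex hull of exponentiated integer points, with the positive orthant added, has a fixed face structure for $a>(n+1)!$.

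The tests of [2] show when the *union* of the optimal sets of the convolutions stops changing. We ask when the optimal sets *themselves* stop changing, that is, when it becomes settled which efficient valuations can be optimal together. The answer depends on whether two efficient valuations share a value of some criterion.

Without such ties, the thresholds of [2] suffice and cannot be lowered (Theorem 1). For arbitrary integer criteria the worst-case base is $n^{n/2}$ up to a factor $2^{O(n)}$ (Theorem 2), so the bound $(n+1)!$ can be replaced by roughly its square root and by nothing much smaller. A single tie already raises the worst-case base from $n$ to $n^{(1/2+o(1))n}$ (Theorem 3). For the power test with values in $\{1,\dots,m\}$ and fixed $n\ge5$, the worst-case exponent is $m^{n+o(1)}$ (Theorem 4).

*AMS Subject Classification:* 90C29, 52B05, 13D02.

Let $Y\subset\mathbb R^n$, $n\ge2$, be a finite set of at least two valuations, all criteria being minimized. As in [2], $N_n=\{1,\dots,n\}$, $P(Y)$ is the Pareto set, $\Lambda_n$ is the set of positive weight vectors with sum 1, and
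$$\Lambda(Y,\lambda)=\operatorname{argmin}\{\langle\lambda,y\rangle:y\in Y\}.$$
We call $\Lambda(Y,\lambda)$ an *optimal set* and put
$$\mathcal F(Y)=\{\Lambda(Y,\lambda):\lambda\in\Lambda_n\}.$$
Optimal sets consist of efficient valuations. They do not change when $\lambda$ is multiplied by a positive number, so weights will be normalized as convenient.

For $a>1$ write $a^y=(a^{y_1},\dots,a^{y_n})$. For positive $y$ and $b>0$ write $y^b=(y_1^b,\dots,y_n^b)$. Let $\mathcal E_a(Y)$ and $\mathcal G_b(Y)$ be the families of optimal sets of the convolutions $\langle\lambda,a^y\rangle$ and $\langle\lambda,y^b\rangle$, regarded as subsets of $Y$. The second family is used only when all values are positive. Put
$$\alpha=n^{1/\Delta},\qquad \beta=\frac{\ln n}{\ln\rho},$$
where $\Delta$ is the least positive difference, and $\rho$ the least ratio exceeding 1, of two values of the same criterion. Theorems 1 and 2 of [2] say that the union of $\mathcal E_a(Y)$ is $P(Y)$ for $a\ge\alpha$, and that the union of $\mathcal G_b(Y)$ is $P(Y)$ for $b\ge\beta$. We study
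$$\sigma(Y)=\inf\{a_0\ge1:\mathcal E_a(Y)\text{ is the same for all }a>a_0\},$$
$$\tau(Y)=\inf\{b_0\ge0:\mathcal G_b(Y)\text{ is the same for all }b>b_0\}.$$

A *tie* is a pair of different efficient valuations together with a criterion in which they agree. For $n=2$ there are no ties.

Let $\mathcal S(Y)$ be the family of nonempty sets $S\subseteq P(Y)$ for which no $y\in Y$ satisfies
$$y_i<\max_{s\in S}s_i\quad\forall i\in N_n.$$
It depends only on the order of the values of each criterion. In the absence of ties it is the Scarf complex, and the equality $\mathcal E_a(Y)=\mathcal S(Y)$ for sufficiently large $a$ goes back to [3–5]. We first find the exact constant.

Below, $\mathbf 1$ is the vector of ones and $e_i$ is a unit vector.

**LEMMA 1.** *Let $C$ be a nonnegative square matrix whose row sums are at most $c<1$. Then $(I+C)\mu=\mathbf 1$ has a unique solution, and $1-c\le\mu_i\le1$ for all $i$.*

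*Proof.* The map $\mu\mapsto\mathbf 1-C\mu$ is a contraction in the maximum norm. It sends the cube with side $[0,1]$ into the cube with side $[1-c,1]$. ∎

**LEMMA 2.** *Let $Z$ be a finite set of positive vectors in $\mathbb R^n$ without ties. Suppose that for some $q>n$*
$$\forall i\in N_n\ \ \forall z,z'\in Z\quad(z_i<z_i'\Rightarrow qz_i\le z_i').$$
*Then $\mathcal F(Z)=\mathcal S(Z)$.*

*Proof.* Deleting the dominated points changes neither family, so assume $Z=P(Z)$. Fix a nonempty $S\subseteq Z$ and scale the criteria so that $\max_{s\in S}s_i=1$ for every $i$. Then each coordinate of each point is at most $1/q$, equal to 1, or at least $q$.

Let $S$ be the optimal set for $\lambda$, normalized so that the minimum is 1. Then $\lambda_i\le1$ for all $i$. A point with all coordinates below 1 would have convolution at most $n/q<1$. Hence $S\in\mathcal S(Z)$.

Conversely, let $S\in\mathcal S(Z)$ and $k=|S|$. The sets $I_s=\{i:s_i=1\}$, $s\in S$, are nonempty. As there are no ties, they partition $N_n$, so $|I_s|\le n-k+1$. A point outside $S$ has no coordinate equal to 1, and therefore has a coordinate at least $q$.

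Put $\lambda_i=\mu_s/|I_s|$ for $i\in I_s$. The equations $\langle\lambda,s\rangle=1$, $s\in S$, take the form $(I+C)\mu=\mathbf 1$, where $C$ has zero diagonal and entries in $[0,1/q]$. By Lemma 1 they have a solution with $\mu_s\ge1-(k-1)/q$. Consequently
$$q\lambda_i\ge\frac{q-k+1}{n-k+1}>1\quad\forall i\in N_n.$$
Thus the convolution equals 1 on $S$ and exceeds 1 elsewhere. ∎

**THEOREM 1.** *Let $Y$ have no ties. Then $\mathcal E_a(Y)=\mathcal S(Y)$ for all $a>\alpha$. If all values are positive, then $\mathcal G_b(Y)=\mathcal S(Y)$ for all $b>\beta$. In neither threshold can $n$ be replaced by a smaller number. In particular, the supremum of $\sigma(Y)$ over finite sets $Y\subset\mathbb Z^n$ without ties equals $n$.*

*Proof.* Apply Lemma 2 with $q=a^\Delta$ and with $q=\rho^b$.

For sharpness, take a positive integer $L$ and let $Y=\{0,y^1,\dots,y^n\}$, where $y^j_j=1$ and $y^j_i=-L-j$ for $i\ne j$. There are no ties, $\Delta=1$, and $\{0\}\in\mathcal S(Y)$. Fix $1<a<n$. For large $L$, every coordinate of the mean of the vectors $a^{y^j}$ is less than 1. Then $0$ belongs to no member of $\mathcal E_a(Y)$, so $\sigma(Y)\ge a$. The set $\{2^y:y\in Y\}$, for which $\rho=2$, gives the corresponding example for powers. ∎

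To treat ties we need two known facts. The first is the reduction used in [5].

**LEMMA 3.** *Form the matrix with rows $(a^y,1)$, $y\in Y$, and $(e_i,0)$, $i\in N_n$. The signs of its minors of order $n+1$ determine $\mathcal E_a(Y)$. The same holds for $\mathcal G_b(Y)$, with $y^b$ in place of $a^y$.*

*Proof.* A nonempty $S\subseteq Y$ is an optimal set iff some linear functional on $\mathbb R^{n+1}$ vanishes on the rows belonging to $S$ and is positive on all other rows. The rows span $\mathbb R^{n+1}$. The signs of the maximal minors of a spanning family determine the sign vectors of all linear functionals on it [7, Chapter 3]. ∎

**LEMMA 4.** [8] (see also [9, 10]). *Let $\chi(k)$ be the largest modulus of an entry of the inverse of a nonsingular $k\times k$ matrix of zeros and ones. Then $\chi(k)\ge k^{k/2}2^{-(2+o(1))k}$ as $k\to\infty$.*

**THEOREM 2.** *Let $\sigma_n$ be the supremum of $\sigma(Y)$ over all finite $Y\subset\mathbb Z^n$. Then*
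$$n^{n/2}\,2^{-(2+o(1))n}\le\sigma_n\le(n+1)^{(n+1)/2}.$$
*The upper bound holds for every $n\ge2$. The lower bound, as $n\to\infty$, is given by a set $Y\subset\{0,1,2\}^n$ with two efficient valuations that lie in a common member of $\mathcal E_a(Y)$ iff $a\ge a_n$, where $a_n\ge n^{n/2}2^{-(2+o(1))n}$.*

*Proof.* Each minor in Lemma 3 is a Laurent polynomial $f(a)$ with integer coefficients. We estimate it on the unit circle, as in [11]. There all matrix entries have modulus at most 1, so Hadamard's inequality gives $|f|\le(n+1)^{(n+1)/2}$. Suppose that $f$ is not identically zero, with leading coefficient $c$ and nonzero roots $\zeta_1,\zeta_2,\dots$. By Jensen's formula,
$$|c|\prod_j\max(1,|\zeta_j|)=\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\ln|f(e^{i\theta})|\,d\theta\Bigr)\le(n+1)^{(n+1)/2}.$$
Since $|c|\ge1$, no root exceeds $(n+1)^{(n+1)/2}$ in modulus. Beyond this value all minors have constant sign, and Lemma 3 gives the upper bound.

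For the lower bound we pass from an ill-conditioned matrix to a hyperplane with large coefficients, as in [8, 10]. Put $k=n-2$. Take a nonsingular 0–1 matrix $B$ of order $k$ and a column $x=B^{-1}e_j$ containing an entry of modulus $\chi(k)$. The kernel of the 0–1 matrix $C=(B\ \ e_j)$ is spanned by $(x,-1)$. Hence the matrix
$$\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2C\end{pmatrix},$$
which has entries $\pm1$ and $n$ columns, has a one-dimensional kernel spanned by $(1-\sum x_i,\,x,\,-1)$.

Delete the columns where this vector vanishes, and change the signs of the columns where it is negative. We obtain a $\pm1$ matrix $G$ whose kernel is spanned by a positive vector $w$, with $w_l=1$ for some $l$ and $\max_iw_i\ge\chi(k)$. The deleted columns can be restored at the end as constant criteria, which do not affect optimal sets. Put $|w|=\sum w_i$. Any row of $G$ splits this sum into two equal parts, so $|w|\ge2\chi(k)$.

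Let $Y$ consist of the point $2e_l$ and the points $(\mathbf 1\pm g)/2$, where $g$ runs over the rows of $G$. Let $u,v$ be the two points obtained from the first row. Replacing $a^t$ by $(a^t-1)/(a-1)$ does not change the optimal sets. For weights with sum 1, the values of the convolution then become
$$\frac{1\pm\langle\lambda,g\rangle}2\qquad\text{and}\qquad(a+1)\lambda_l.$$
If $u$ and $v$ are both optimal, the minimum is $1/2$. Thus they are both optimal iff $G\lambda=0$ and $(a+1)\lambda_l\ge1/2$. The first condition means $\lambda=w/|w|$, and the second becomes
$$a\ge a_n:=\frac{|w|}2-1\ge\chi(n-2)-1.$$
Lemma 4 completes the proof. ∎

So the status of a single valuation is settled at base $n$, whereas that of a pair may be settled only at a superexponential base. The sets just constructed have many ties, and one might expect the threshold to grow gradually with their number. It does not.

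**THEOREM 3.** *The supremum of $\sigma(Y)$ over finite sets $Y\subset\mathbb Z^n$ with exactly one tie is $n^{(1/2+o(1))n}$ as $n\to\infty$. The lower bound is given by sets of $n+1$ valuations, all efficient.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound we build a system in which a small disturbance of one weight travels through almost all the criteria. Its coefficient is multiplied by a large number at each step, and the tie detects the result.

Let $p$ be a prime and $s\ge2$ an integer. Put
$$W=p^s,\qquad D=p^{s-1},\qquad r=W-D-1.$$
We show that if $n\ge2W+2$ and $D^r>2n$, then there is a set of the required kind with

(1) $$\sigma(Y)\ge D^r/2.$$

We use the incidence matrix $H$ of a classical symmetric net (see [12]). Its rows and columns are indexed by $(z,\xi)\in\mathbb F_p^{s-1}\times\mathbb F_p$. The entry in row $(z,\xi)$ and column $(z',\xi')$ is 1 if $\xi+\xi'=z\cdot z'$, and 0 otherwise. Indices with the same $z$ form a *class*. The matrix $H$ is symmetric, and each of its columns has exactly one 1 in each class of rows. The entries of $H^2$ are $D$ on the diagonal, $0$ for different indices of one class, and $D/p$ for indices of different classes.

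Number the indices $0,\dots,W-1$ so that the classes are the residue classes modulo $D$. Let $c(j)\in\{0,\dots,D-1\}$ be the residue of $j$. Let $T$ be the cyclic shift, $Te_j=e_{j+1\bmod W}$. It permutes the classes, so each column of $TH$ also has exactly one 1 in each class of rows.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum on every class. The matrices $H$, $T$ and their transposes preserve the space of vectors that are constant on classes. Together with the formula for $H^2$, this gives

(2) $$\Pi H=H\Pi,\qquad\Pi T=T\Pi,\qquad H^2\Pi=D\Pi.$$

Name $2W+2$ of the criteria $j$ and $j'$ ($0\le j<W$), $*$ and $\circ$. For each of the $n-1$ criteria $i\ne\circ$, take a point $y^i$ with $y^i_i=0$. Take two more points $u,v$ with $u_\circ=v_\circ=0$. Further, put
$$y^{j'}_k=c(k)-c(j)-D\quad\text{if }H_{jk}=1,$$
$$y^{j}_{k'}=c(k)-c(j)-D\quad\text{if }(TH)_{jk}=1,$$
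$$y^0_*=-1,\qquad u_{W-1}=v_r=-2D,\qquad v_*=1-(2r+3)D.$$
For the moment let all remaining coordinates be $-\infty$, with $a^{-\infty}=0$.

The numbers in the first two lines lie in $[1-2D,-1]$. For a fixed criterion they come from indices $j$ of different classes, and so are different. Hence $u_\circ=v_\circ$ is the only coincidence between finite values of a criterion.

Let $a>n$. By Lemma 1, the $n$ equations
$$\langle\lambda,a^y\rangle=1,\qquad y\in Y\setminus\{v\},$$
have a unique solution $\lambda(a)$, and it is positive. Put $f(a)=\langle\lambda(a),a^u-a^v\rangle$. Then

(3) $$Y\setminus\{v\}\in\mathcal E_a(Y)\iff f(a)<0.$$

We compute $f$. The equation of $y^*$ gives $\lambda_*=1$. Define vectors in $\mathbb R^W$ by
$$h_j=a^{c(j)},\qquad x_j=h_j\lambda_j,\qquad x'_j=h_j\lambda_{j'}.$$
The equations of the points $y^{j'}$ and $y^j$ become
$$x'+a^{-D}Hx=h,\qquad x+a^{-D}THx'=h-a^{-1}e_0.$$
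Since $h$ is constant on classes, $\Pi h=0$. Applying $\Pi$, eliminating $x'$ and using (2), we obtain
$$(I-\theta T)\Pi x=-a^{-1}\Pi e_0,\qquad\text{where }\theta=Da^{-2D}<1/2.$$
As $T^W=I$, it follows that
$$\Pi x=-\frac1{a(1-\theta^W)}\,\Pi\sum_{j=0}^{W-1}\theta^je_j.$$
The indices $W-1$ and $r$ both have residue $D-1$, so $\Pi$ fixes $e_{W-1}-e_r$. Taking the scalar product with this vector gives
$$\lambda_{W-1}-\lambda_r=\kappa\,a^{-D}\theta^r,\qquad\kappa=\frac{1-\theta^D}{1-\theta^W}\in\Bigl(\frac12,1\Bigr).$$
Therefore
$$f(a)=a^{-2D}(\lambda_{W-1}-\lambda_r)-a^{1-(2r+3)D}=a^{-(2r+3)D}\,(\kappa D^r-a),$$
and

(4) $$f(D^r/2)>0>f(D^r).$$

Now replace the coordinates $-\infty$ by pairwise different integers, smaller than all the finite coordinates. Statement (3) remains valid. The solution of a nonsingular system depends continuously on its entries, so (4) also remains valid if these integers are sufficiently negative.

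At $a=D^r/2$, the point $v$ is the unique minimizer for the weights $\lambda(a)$. At $a=D^r$, all the other points are minimizers. Thus all $n+1$ points are efficient, and there is exactly one tie. Relations (3) and (4) give (1).

Finally, fix $s$ and let $p$ be the largest prime with $2p^s+2\le n$. By the prime number theorem, $W=(1/2-o(1))n$. Hence
$$\ln D^r=\Bigl(1-\frac1s-o(1)\Bigr)\frac n2\ln n.$$
In particular, $D^r>2n$ for large $n$. Since $s$ is arbitrary, the theorem follows. ∎

The tests of [2] and Theorem 1 need only the gap $\Delta$. In the presence of ties this is not enough: *for $n\ge3$, the number $\sigma(Y)$ is unbounded on the finite sets $Y\subset\mathbb R^n$ with $\Delta=1$.* Indeed, for $\varepsilon>0$ let
$$Y=\{(2,2,0),\ (2,0,1),\ (1,3+\varepsilon,0),\ (0,3+\varepsilon,1)\},$$
with constant criteria added if $n>3$. The first two points have equal convolutions, and so do the last two, iff
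$$\lambda_1(a-1)=\lambda_2(a^2-1)=\lambda_3(a-1).$$
For these weights all four convolutions are equal iff
$$a^\varepsilon=1+a^{-1}-a^{-2}.$$
Given any $a_0>1$, define $\varepsilon>0$ by this equation at $a=a_0$. Then $Y\in\mathcal E_{a_0}(Y)$, while $Y\notin\mathcal E_a(Y)$ for large $a$. So $\sigma(Y)\ge a_0$.

We turn to the power test. For $Y\subseteq\{1,\dots,m\}^n$ we have $\beta<m\ln n$. Let $\tau_n(m)$ be the largest value of $\tau(Y)$ on such sets.

**THEOREM 4.** *For all $n,m\ge2$ we have $\tau_n(m)\le m^n\ln(n+1)!$. For every fixed $n\ge5$,*
$$\tau_n(m)=m^{n+o(1)}\qquad(m\to\infty).$$

*Proof.* Each minor in Lemma 3 has the form $\sum_Qc_QQ^b$, where $Q$ runs over the positive integers up to $m^n$, the $c_Q$ are integers, and $\sum|c_Q|\le(n+1)!$. If the minor is not identically zero, its leading term outweighs all the others as soon as $(n+1)!\,(1-m^{-n})^b<1$. This proves the upper bound.

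For the lower bound we construct a set whose optimal sets change when the $b$-th power of one product of $n$ integers overtakes twice that of another. Throughout, constants in $O(\cdot)$ depend only on $n$, and $m\ge4^{n+1}$.

Consider the tuples of integers whose $j$-th member lies in $[4^{-j}m,\ 2^{1/n}4^{-j}m]$, $j\in N_n$. For large $m$ there are at least a constant times $m^n$ of them. By the divisor bound, each integer is the product of at most $m^{o(1)}$ such tuples. So there are $m^{n-o(1)}$ different products, and they all lie within a factor 2 of one another. Hence we can choose tuples $(p_j)$ and $(q_j)$ with

(5) $$R=\prod_{j=1}^n\frac{q_j}{p_j},\qquad0<\ln R\le m^{-n+o(1)}.$$

Put $K_j=\{j,\dots,n+1\}$. Define subsets $A_j,B_j$ of $N_{n+1}$ and linear forms $\varphi_j$ in $F=(F_1,\dots,F_{n+1})$ as follows.

| $j$ | $A_j$ | $B_j$ | $\varphi_j(F)$ |
|---|---|---|---|
| 1 | $\{1,3\}\cup K_6$ | $\{2,4,5\}$ | $F_6-F_5$ |
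| 2 | $\{1,3\}$ | $K_6$ | $F_1-F_6$ |
| 3 | $\{5\}$ | $\{2,4\}$ | $F_5-F_2$ |
| 4 | $\{1,4\}$ | $\{2,3\}$ | $F_1-F_3$ |
| 5 | $\{1,2\}$ | $\{3\}$ | $F_1+F_2-F_3-F_4$ |
| $6\le j\le n$ | $\{j\}$ | $K_{j+1}$ | $F_j-F_{j+1}$ |

Identifying sets with their indicator vectors, we read from the table that
$$\varphi_j(\mathbf 1)=0,\qquad\varphi_j(A_l)=\varphi_j(B_l)=0\quad(l<j),$$
$$\varphi_j(B_j)=-1,\qquad\varphi_j(A_j)=1\quad(j\ne5),\qquad\varphi_5(A_5)=2.$$

Let $\pi$ be the cyclic permutation
$$1\to n\to n-1\to\dots\to6\to2\to5\to4\to3\to1$$
(for $n=5$ it begins with $1\to2$). Then $B_j\cap A_{\pi(j)}=\emptyset$ for every $j$. Define $Y=\{y^1,\dots,y^{n+1}\}$ by
$$y^k_j=\begin{cases}q_j,&k\in B_j,\\ p_{\pi(j)},&k\in A_{\pi(j)},\\ 1&\text{otherwise.}\end{cases}$$
These points are different, because the sets in the table separate the indices and the three values of each criterion are different.

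Write $j^-=\pi^{-1}(j)$, and let $F_k$ be the power convolution at $y^k$. Then

(6) $$\varphi_j(F)=\sum_{l\ge j}\bigl[\varphi_j(A_l)\lambda_{l^-}(p_l^b-1)+\varphi_j(B_l)\lambda_l(q_l^b-1)\bigr].$$

The equations $\varphi_j(F)=0$, $j\ne5$, say exactly that all $F_k$ with $k\ne4$ are equal. When they hold, $\varphi_5(F)=F_1-F_4$. So $Y\setminus\{y^4\}$ is an optimal set iff these equations have a positive solution $\lambda$ with $\varphi_5(F)<0$.

Going round the cycle, choose positive numbers $\ell_j$ with $\ell_jq_j=\ell_{j^-}p_j$ for all $j\ne5$, and put $t_j=\ell_{j^-}p_j$. Then $\ell_5q_5=Rt_5$. Any two of the $\ell_j$ differ by a factor of at most $2^{(n-1)/n}$. Consequently, for all $i,j$ and all $l>j$,
$$\ell_i\max(p_l,q_l)\le t_j/2,\qquad\ell_i\le t_j/2.$$
Substituting $\lambda_i=\ell_i^b\nu_i$ in (6), we get
$$t_j^{-b}\varphi_j(F)=\nu_{j^-}-\nu_j+O(2^{-b}\|\nu\|)\qquad(j\ne5),$$
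$$t_5^{-b}\varphi_5(F)=2\nu_{5^-}-R^b\nu_5+O(2^{-b}\|\nu\|),$$
where the error terms are linear in $\nu$.

Without the error terms, the $n-1$ equations with $j\ne5$ force all $\nu_i$ to be equal. Hence, for $b$ exceeding a constant that depends only on $n$, their solutions form the line spanned by a positive vector $\nu=\mathbf 1+O(2^{-b})$ with $\nu_5=1$. For this vector,
$$t_5^{-b}\varphi_5(F)=2-R^b+O(2^{-b}).$$
Thus, for large $m$, the set $Y\setminus\{y^4\}$ is not an optimal set when $R^b=3/2$, and is one when $R^b=3$. By (5),
$$\tau(Y)\ge\frac{\ln(3/2)}{\ln R}\ge m^{n-o(1)}.\qquad∎$$

We close by comparing these bounds with the nearest earlier result.

**THEOREM 5.** [5, §2]. *For a finite set $Y\subset\mathbb Z^n$, the face poset of the polyhedron $\operatorname{conv}\{a^y:y\in Y\}+\mathbb R^n_+$ is independent of $a$ for $a>(n+1)!$.*

For $a>n$, the members of $\mathcal E_a(Y)$ are the vertex sets of the bounded faces of this polyhedron. For large $a$ these faces form the hull complex of [5]. The signs in Lemma 3 determine the unbounded faces as well, so Theorem 5 holds with $(n+1)^{(n+1)/2}$ in place of $(n+1)!$.

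When faces are labelled by their vertices, Theorem 2 shows that the new constant is optimal up to a factor $2^{O(n)}$, already for the bounded faces. In the language of [5], Theorem 1 shows that $a>n$ suffices for a monomial ideal in which no two minimal generators have the same exponent of any variable. Theorem 3 shows that one such coincidence can make a base of size $n^{(1/2-o(1))n}$ necessary.

We have not determined the exponential factor in Theorem 2, or the order of $\tau_n(m)$ for $n=3$ and $n=4$.
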